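# Sharp thresholds for spurious minimizers and ε-stationarity in Order-Value Optimization with random scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

The order-value function $F_p(x)$ is the $p$-th smallest of the losses $f_1(x),\dots,f_m(x)$. It is the discrete version of the Value-at-Risk (VaR). Methods for minimizing it consult the scenarios ranked next to the $p$-th. We ask how many of these scenarios are needed for their information to be reliable at all points simultaneously.

The dimension $n$ is fixed and $p/m\to\alpha\in(0,1)$. The losses are independent copies of a smooth random function whose value and gradient have a regular joint density, with Gaussian tails in the gradient. Let $J(x)$ be the Cramér rate at zero of the gradient, conditioned on the loss being equal to the true VaR. With probability tending to one, every continuous nondecreasing function of $c\log m$ consecutive order values has local minimizers near any given point where $cJ<n$. Their plain average has no stationary points on a compact set where $cJ>n$.

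For larger windows, of size $m^{\beta+o(1)}$ with $\beta<2/3$, and under a further Lipschitz condition, the local minimizers fill an explicit ellipsoid around each nondegenerate stationary point of the true VaR. We also find the sharp value of $\varepsilon$, of order $\log m/m$, above which every point of a region is $\varepsilon$-stationary.

**Key words:** Order-value optimization, Value-at-Risk, spurious local minimizers, $\varepsilon$-stationarity, Erdős–Rényi law.

## 1 Order values of random scenarios

Given functions $f_1,\dots,f_m$ with gradients $g_1,\dots,g_m$, let $F_1(x)\le\dots\le F_m(x)$ be their values at $x$ in increasing order. The Order-Value Optimization (OVO) problem is

$$\text{Minimize } F_p(x)\quad\text{subject to}\quad x\in\Omega,$$

where $\Omega\subset\mathbb R^n$ is compact and convex. The quasi-Newton method of Andreani, Martínez, Salvatierra and Yano [2], like the Cauchy method of [1], works with the band

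$$I_\varepsilon(x)=\{i \mid |f_i(x)-F_p(x)|\le\varepsilon\}.$$

Its limit points $x$ are *$\varepsilon$-stationary*: no $d$ with $x+d\in\Omega$ satisfies $g_i(x)^Td<0$ for all $i\in I_\varepsilon(x)$.

In risk evaluation the scenarios are sampled, and the function of real interest is the true quantile $q(x)$ of the loss. One hopes that the scenarios next to the $p$-th tell whether $q$ can be decreased. This information must be right at all points at once, because a descent method may stop wherever it is wrong.

Besides the test above, we consider all monotone ways of combining $w$ neighboring order values. A *window function* is a function

$$\Phi\big(F_p(x),\dots,F_{p+w-1}(x)\big),$$

where $\Phi$ is continuous and nondecreasing in each argument. It may depend on $m$ and on the sample. Examples are $F_p$ itself, the nonnegatively weighted sums of these order values (see [12]), and the average

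$$\bar F(x)=\frac1w\sum_{j=p}^{p+w-1}F_j(x),$$

which is the discrete form of a risk measure studied in [4].

The answers involve two functions defined in Section 2, a Cramér rate $J(x)$ and a halfspace depth $D(x)$. The rate $J$ vanishes exactly at the stationary points of $q$. Under Assumptions A0–A2 below, each of the following holds with probability tending to one.

1. Let $\varepsilon\sim c\log m/m$. All points of a compact set on which $2cD>n$ are $\varepsilon$-stationary. This fails in any neighborhood of an interior point where $2cD<n$.

2. Let $w\sim c\log m$. All window functions have local minimizers in any neighborhood of a point where $cJ<n$. The average $\bar F$ has no stationary points on a compact set where $cJ>n$. In this sense no monotone rule improves on the plain average.

3. Let $w/\log m\to\infty$ and $w=m^{\beta+o(1)}$ with $0\le\beta<2/3$, and assume also A3. Around a nondegenerate stationary point of $q$, the local minimizers of $\bar F$ asymptotically fill an ellipsoid of radius $\sqrt{n(2-3\beta)\log m/w}$ in an explicit norm.

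For affine losses, the number of local minimizers of $F_p$ was bounded in [3]. For least median of squares it was computed in [11]. These counts do not locate the minimizers. Smoothed versions of the discrete VaR were proposed in [8, 13, 14]. In [14] artificial local minima motivate the smoothing, and convergence is proved for global solutions. In [18] it was shown that a nonsmooth empirical risk can have spurious minimizers that approach population saddle points. To our knowledge, no earlier result gives the exact amount of smoothing that removes the spurious minimizers of the VaR from a prescribed region.

The model for our thresholds is the law of Erdős and Rényi [7] on moving averages of logarithmic length. Functional versions for empirical and quantile processes appear in [5], and uniform bounds for kernel estimators in [6]. In those settings, exceptional windows can be sought among disjoint ones. Here about $m^n$ windows are formed from the same $m$ scenarios, and their positions depend on the whole sample. Our main tool, Theorem 3.1, shows that rare configurations nevertheless occur among them, at the rate that independent windows would give. Its proof uses the standard device of a truncated second moment of likelihood ratios.

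Section 2 contains the assumptions and Section 3 the main tool. The three results above are proved in Sections 4, 5 and 6. Gaussian portfolios are considered in Section 7, and open problems in Section 8.

**Notation.**

$\|\cdot\|$ is the Euclidean norm and $\partial$ is the Clarke subdifferential.

A point $x$ is *stationary* for $\bar F$ if $0\in\partial\bar F(x)$.

Limits are taken as $m\to\infty$, with $n$ fixed. The letter $C$ denotes positive constants independent of $m$.

"W.h.p." means with probability tending to one.

A quantity is *negligible* if it is $O(m^{-A})$ for every $A$, uniformly in the parameters involved.

A *$\rho$-grid* is a cubic lattice with covering radius $\rho$, restricted to the region under discussion.

## 2 Assumptions and rate functions

Let $O\supset\Omega$ be open and convex. We take $f_i(x)=f(x,\xi_i)$, where $\xi_1,\xi_2,\dots$ are independent copies of a random element $\xi$. For a fixed $\alpha\in(0,1)$, the true VaR is

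$$q(x)=\min\{t\mid P(f(x,\xi)\le t)\ge\alpha\}.$$

**Assumption A0.** *There is a constant $L$ such that, for every $\xi$, the function $f(\cdot,\xi)$ has an $L$-Lipschitz gradient on $O$.*

The next assumption says that the gradient remains random once the loss is known.

**Assumption A1.** *For $x\in O$, the pair $(f(x,\xi),\nabla f(x,\xi))$ has a density $h(x,t,g)$ on $\mathbb R\times\mathbb R^n$. It is continuous in $(x,t,g)$, and*

$$h(x,t,g)\le C_0(1+t^2)^{-1}e^{-\|g\|^2/C_0}.$$

We write $h_x(g)=h(x,q(x),g)$ and $\varphi(x)=\int h_x(g)\,dg$.

**Assumption A2.** *We have $p/m\to\alpha$, and $\varphi(x)>0$ for all $x\in O$.*

Let $\mu_x$ be the law with density $h_x/\varphi(x)$, and let $\Sigma_x$ be its covariance matrix. Define

$$\Lambda_x(\theta)=\log\int e^{\theta^Tg}\,d\mu_x(g),\qquad J(x)=-\inf_\theta\Lambda_x(\theta),\qquad D(x)=\min_{\|d\|=1}\int_{g^Td\ge0}h_x(g)\,dg.$$

So $D(x)/\varphi(x)$ is the halfspace depth [16] of the origin under $\mu_x$. The gradient formula in the following lemma is well known (see [9]).

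**Lemma 2.1.** *Assume that A0–A2 hold. Then $q$ is continuously differentiable and $\nabla q(x)=\int g\,d\mu_x(g)$. The function $J:O\to[0,\infty]$ is continuous. Moreover, $J(x)=0$ if and only if $\nabla q(x)=0$, and $J(x)<\infty$ if and only if $D(x)>0$.*

*Proof.* By A0, $P(f(x+d,\xi)\le t)$ lies between the two numbers

$$P\big(f(x,\xi)+\nabla f(x,\xi)^Td\le t\pm L\|d\|^2\big).$$

By A1 and dominated convergence, $P(f(x,\xi)\le t)$ therefore has the continuous partial derivatives $-\int g\,h\,dg$ in $x$ and $\int h\,dg$ in $t$. The implicit function theorem gives the first claim.

The function $\Lambda_x$ is convex, $\Lambda_x(0)=0$ and $\nabla\Lambda_x(0)=\nabla q(x)$. This identifies the zeros of $J$. If $D(x)=0$, then $\Lambda_x\to-\infty$ along some ray. If $D(x)>0$, then $\Lambda_x\to\infty$ along every ray, so $\Lambda_x$ is coercive.

Finally, $\Lambda_x(\theta)$ is jointly continuous, so $J$ is lower semicontinuous. Near a point where $\Lambda_x$ is coercive, convexity keeps the minimizers bounded, so $J$ is continuous there. $\square$

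We will use two standard estimates on a compact set $K\subset O$. If $j/m\to\alpha$, Hoeffding's inequality and A2 show that, for $x\in K$ and a suitable $C_1$,

$$P\big(|F_j(x)-q(x)|>e(j)\big)\ \text{ is negligible},\qquad e(j)=C_1\big(|j/m-\alpha|+m^{-1/3}\big).\tag{1}$$

By A0 and A1, w.h.p.,

$$\max_i\max_{x\in K}\|g_i(x)\|\le C\sqrt{\log m}.\tag{2}$$

At a fixed $x$ there are almost surely no ties. Call the scenario of rank $k$ the *pivot*. Condition on the pivot, with loss $\tau$, and on the set of indices below it. The other scenarios are then independent. Of these, $k-1$ have the law of $\xi$ given $f(x,\xi)<\tau$, and $m-k$ have its law given $f(x,\xi)>\tau$.

## 3 Occurrence of rare profiles

In this section we prescribe a distribution for the losses and gradients just above a rank $k$. We prove that, if it is not too unlikely, it appears at many points $x$. For windows larger than $\log m$ we need one more assumption.

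**Assumption A3.** *We have $p=\alpha m+O(m^{2/3})$ and*

$$|h(x,t,g)-h(x,t',g)|\le C_0|t-t'|\,e^{-\|g\|^2/C_0}.$$

Given a scale $W=W_m$, put

$$\Delta=W/m,\qquad \lambda=\sqrt{\log m/W}.$$

We treat two regimes together.

- *Regime I.* A0–A2 hold, $W=\log m$ and $k/m\to\alpha$. Here $\lambda=1$, and we set $\beta=0$.
- *Regime II.* A0–A3 hold, $W/\log m\to\infty$, $\log W/\log m\to\beta\in[0,2/3)$ and $k=\alpha m+O(m^{2/3})$. Here $\lambda\to0$.

In both regimes,

$$e(k)+\Delta+W^{-1/2}=o(\lambda).\tag{3}$$

Fix $b>0$ and a deterministic sequence $x_m\to\bar x\in O$. A *profile* is a function $\ell=1+\lambda\psi$, where $\psi(t,g)$ is a fixed bounded measurable function that vanishes for $t\notin(0,b]$. In Regime I we require $\ell\ge0$. The *cost* of the profile is

$$\kappa=\iint(\ell\log\ell-\ell+1)\,h_{\bar x}\,dt\,dg\ \ \text{(Regime I)},\qquad \kappa=\frac12\iint\psi^2\,h_{\bar x}\,dt\,dg\ \ \text{(Regime II)}.$$

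Put $t_i(x)=(f_i(x)-F_k(x))/\Delta$. The rescaled number of losses below a level, and the value predicted for it by the profile, are

$$N_x(z,s)=\frac{\#\{i\mid f_i(x+\Delta z)\le F_k(x)+\Delta s\}-k}{W},\qquad R_x(z,s)=\int_{\mathbb R^n}\int_0^{s-g^Tz}\ell(t,g)\,h_x(g)\,dt\,dg.$$

The inner integral is oriented.

**Definition.** The point $x$ *$\eta$-matches* the profile if $\ell(t_i(x),g_i(x))>0$ for all $i$, and $|N_x(z,s)-R_x(z,s)|\le\eta\lambda$ whenever $\|z\|\le1$ and $0\le s\le b$.

Fix $\eta>0$ and $0<\delta<(2-3\beta)/4$. Let $\mathcal G$ consist of the points of $x_m+m^\delta\Delta\,\mathbb Z^n$ within distance $m^{-\delta}\lambda$ of $x_m$. Then

$$|\mathcal G|=m^{n(1-3\beta/2-2\delta)+o(1)}.\tag{4}$$

We now define a change of measure that produces the profile at $x\in\mathcal G$. If $|\tau-q(x)|\le e(k)$ and $f(x,\xi)>\tau$, let

$$u_{x,\tau}(\xi)=\frac1Z\,\ell\Big(\frac{f(x,\xi)-\tau}{\Delta},\nabla f(x,\xi)\Big),$$

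where $Z=Z(x,\tau)$ makes the conditional mean, given $f(x,\xi)>\tau$, equal to one. In all other cases let $u_{x,\tau}(\xi)=1$. We have $Z=1+O(\lambda\Delta)$, so

$$E\,u_{x,\tau}=1,\qquad |u_{x,\tau}-1|\le C\lambda\big(\mathbf 1\{\tau<f(x,\xi)\le\tau+b\Delta\}+\Delta\big).\tag{5}$$

Let $V_x=\prod_{i=1}^m u_{x,F_k(x)}(\xi_i)$. Let $\mathcal E_x$ be the event that $x$ $\eta$-matches the profile and $V_x\le m^{\kappa+\delta}$.

**Lemma 3.1.** *In both regimes, $E[V_x\mathbf 1_{\mathcal E_x}]\to1$, uniformly for $x\in\mathcal G$.*

*Proof.* Condition on the pivot and on the set of indices below it. The conditional mean of $V_x$ is one. So $dQ=V_x\,dP$ is a probability, and we must show that $Q(\mathcal E_x)\to1$. Under $Q$ the law of $\tau=F_k(x)$ is unchanged, and the other scenarios remain conditionally independent. By (1) we may assume that $|\tau-q(x)|\le e(k)$.

Then $\ell(t_i,g_i)>0$ for all $i$, $Q$-almost surely. By (3), the points $(t_i,g_i)$ other than the pivot have intensity

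$$W(1+o(\lambda))\,\ell(t,g)\,\tilde h(t,g),\qquad \tilde h(t,g)=h(x,\tau+\Delta t,g).\tag{6}$$

For $\|z\|\le1$ and $-1\le s\le b+1$, consider the linearized count

$$\tilde N(z,s)=\frac1W\sum_i\big(\mathbf 1\{t_i+g_i^Tz\le s\}-\mathbf 1\{t_i\le0\}\big).$$

Only points of $\mathcal X=\{(t,g)\mid |t|\le b+1+\|g\|\}$ contribute, and their expected number is $O(W)$. Moreover, $\iint_{\mathcal X}|\tilde h-h_x|=o(\lambda)$. This follows from dominated convergence in Regime I, and from A3 and (3) in Regime II. Hence the mean of $\tilde N$ is $R_x+o(\lambda)$, uniformly in $(z,s)$.

We use the maximal inequality for Vapnik–Chervonenkis classes [17, Theorems 2.6.4 and 2.14.1] in the following form. Suppose that an i.i.d. sample in $\mathbb R^{n+1}$ has $M$ points in $\mathcal X$ on average. Then the expected supremum, over all halfspaces, of the deviation from its mean of the number of points lying in both $\mathcal X$ and the halfspace is at most $C\sqrt M$.

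Applied to the upper and to the lower scenarios, this bounds the expected uniform deviation of $\tilde N$ by $O(W^{-1/2})=o(\lambda)$. By A0,

$$\tilde N(z,s-L\Delta)\le N_x(z,s)\le\tilde N(z,s+L\Delta).$$

Since $R_x$ is uniformly Lipschitz in $s$, the point $x$ $\eta$-matches with $Q$-probability tending to one.

Finally, $\log V_x=\sum_i\log\ell(t_i,g_i)-(m-k)\log Z$. By (6), the sum has mean $W(1+o(\lambda))\iint\ell\log\ell\;\tilde h$ and variance $O(\lambda^2W)$. Also,

$$(m-k)\log Z=W(1+o(\lambda))\iint(\ell-1)\,\tilde h+O(\lambda^2W\Delta).$$

Both integrals are $O(\lambda)$, and $\lambda^2W=\log m$. So $\log V_x$ has mean $(\kappa+o(1))\log m$ and variance $O(\log m)$. Chebyshev's inequality completes the proof. $\square$

The next lemma says that the changes of measure at two different points hardly interact.

**Lemma 3.2.** *In both regimes, $E[V_xV_y\mathbf 1_{\mathcal E_x\cap\mathcal E_y}]\le1+o(1)$, uniformly for distinct $x,y\in\mathcal G$.*

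*Proof.* Let $r=\|x-y\|$, so that $m^\delta\Delta\le r\le2m^{-\delta}$. Write $X=f(x,\xi)$, $Y=f(y,\xi)$ and $g=\nabla f(x,\xi)$. By A0, $|Y-X-g^T(y-x)|\le Lr^2/2$. Hence, by A1, for all intervals $T,T'$,

$$P(X\in T,\ Y\in T')\le C|T|\,(|T'|/r+r).\tag{7}$$

The same holds with $X$ and $Y$ interchanged.

Next, for $|\tau-q(x)|\le e(k)$ and every $\sigma$,

$$P(X>\tau,\,Y<\sigma)+P(X<\tau,\,Y>\sigma)\ge r/C.\tag{8}$$

Indeed, there is a ball $\|g-g_*\|<r_0$ on which $h(x,t,g)$ is bounded away from zero for $(x,t)$ near $(\bar x,q(\bar x))$. Suppose that $\sigma-\tau\ge g_*^T(y-x)$. The conditions

$$\tau<X<\tau+r_0r/4,\qquad \|g-g_*\|<r_0,\qquad (g-g_*)^T(y-x)<-r_0r/2$$

have probability at least $r/C$, and they imply $Y<\sigma$ for large $m$. The other case is symmetric.

Now let $\tau=F_k(x)$ and $\sigma=F_k(y)$. The point $(\tau,\sigma)$ determines four open quadrants. Let $\pi_1,\dots,\pi_4$ be their probabilities under the law of $(X,Y)$, and let $n_1,\dots,n_4$ be the numbers of scenarios in them.

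Let $\mathcal F$ be generated by the two pivots, which may coincide, and by the quadrant of each other scenario. The ranks of the pivots depend on the other scenarios only through their quadrants. So, given $\mathcal F$, those scenarios are independent, each with the law of $\xi$ conditioned on its quadrant. Write $u=u_{x,\tau}$ and $v=u_{y,\sigma}$, and let $a_j$ be the integral of $uv-1$, under the law of $\xi$, over quadrant $j$. Then

$$E[V_xV_y\mid\mathcal F]=B\prod_{j}\Big(1+\frac{a_j}{\pi_j}\Big)^{n_j}\le B\exp\sum_j\frac{n_ja_j}{\pi_j},\tag{9}$$

where $B$ is the product of $uv$ over the pivots. By (5) and (7),

$$|a_j|\le C\lambda\Delta,\qquad \sum_ja_j=E[(u-1)(v-1)]\le C\lambda^2\Delta\,m^{-\delta}.\tag{10}$$

Let $\mathcal H\in\mathcal F$ be the event that $|\tau-q(x)|\le e(k)$, $|\sigma-q(y)|\le e(k)$ and

$$|n_j-m\pi_j|\le C\log m\,\big(\sqrt{m\pi_j}+\log m\big),\qquad j=1,\dots,4.\tag{11}$$

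Its complement has negligible probability. To see this for (11), consider the $O(m^2)$ quadrants whose corners are marginal quantiles of orders $0,1/m,\dots,1$. Every quadrant lies between two of them whose probabilities differ by at most $2/m$, and Bernstein's inequality applies to each of them.

On $\mathcal H$ we have $\sigma-\tau\to0$, so the two diagonal quadrants have probabilities tending to $\alpha$ and $1-\alpha$. By (8), one of the other two has $m\pi_j\ge m^\delta W/C$. The counts of these two differ by at most one, because $m-k$ scenarios lie above the pivot at both $x$ and $y$. So (11) gives $m\pi_j\ge m^\delta W/C$ for all four quadrants, and

$$n_j/\pi_j=m\big(1+O(\log m/\sqrt{m^\delta W})\big).$$

By (10), the exponent in (9) is then at most

$$C\lambda^2Wm^{-\delta}+C\lambda\sqrt W\,m^{-\delta/2}\log m=o(1).$$

It remains to bound $B$. By (5), $B\le C$ always. Moreover, $B=1+o(1)$ unless the pivot at $y$ has $X\in(\tau,\tau+b\Delta]$, or the symmetric event occurs.

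Suppose that scenario $i$ is such a pivot. Let $\tau'$ and $\sigma'$ be the $k$-th order values at $x$ and $y$ of the other $m-1$ scenarios. Then $\tau'=\tau$ and $\sigma'=F_{k+1}(y)$. Conditioning on the pivot shows that $F_{k+1}(y)-F_k(y)\le\log^2m/m$ w.h.p. In that case

$$f_i(x)\in(\tau',\tau'+b\Delta],\qquad f_i(y)\in[\sigma'-\log^2m/m,\ \sigma'].$$

The pair $(\tau',\sigma')$ is independent of $\xi_i$. By (7), the probability that this happens for some $i$ is at most $C\log^2m\,(\Delta/r+r)=o(1)$.

Therefore $E[V_xV_y\mathbf 1_{\mathcal H}]\le1+o(1)$. On $\mathcal E_x\cap\mathcal E_y$ we have $V_xV_y\le m^{2(\kappa+\delta)}$, so the contribution of the complement of $\mathcal H$ is negligible. $\square$

**Theorem 3.1.** *In either regime, let $0<\gamma<n(1-3\beta/2)-\kappa$ and let $\delta$ be small enough. Then, for every $\eta>0$, w.h.p. at least $m^\gamma$ points of $\mathcal G$ $\eta$-match the profile.*

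*Proof.* By (4), $|\mathcal G|\,m^{-\kappa-\delta-\gamma}\to\infty$ if $\delta$ is small. Let $S=\sum_{x\in\mathcal G}V_x\mathbf 1_{\mathcal E_x}$. By the two lemmas,

$$ES=(1+o(1))|\mathcal G|,\qquad ES^2\le m^{\kappa+\delta}|\mathcal G|+(1+o(1))|\mathcal G|^2.$$

So $S\ge|\mathcal G|/2$ w.h.p. Each term of $S$ is at most $m^{\kappa+\delta}$, so at least $m^\gamma$ terms are nonzero. $\square$

## 4 The optimality condition

Enlarging $\varepsilon$ can only enlarge the set of $\varepsilon$-stationary points. The following theorem says when this set covers a whole region.

**Theorem 4.1.** *Assume that A0–A2 hold and $\varepsilon m/\log m\to c\in(0,\infty)$.*

*(a) If $\bar x$ is interior to $\Omega$ and $2cD(\bar x)<n$, then each neighborhood of $\bar x$ contains, w.h.p., points that are not $\varepsilon$-stationary.*

*(b) If $K\subset\Omega$ is compact and $2cD>n$ on $K$, then w.h.p. all points of $K$ are $\varepsilon$-stationary.*

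*Proof.* (a) Let $d$ attain the minimum that defines $D(\bar x)$, and choose $b>2c$ with $bD(\bar x)<n$. In Regime I, with $x_m=\bar x$, take $\ell(t,g)=\mathbf 1\{g^Td<0\}$ for $t\in(0,b]$. The cost is $bD(\bar x)<n$. For $s\in[0,b]$ we have $R_x(0,s)\to as$, where $a=\varphi(\bar x)-D(\bar x)>0$.

Take $k=p-\lceil(ab/2)\log m\rceil$ and a matching point $x$ given by Theorem 3.1. If $\eta$ is small, $(F_p(x)-F_k(x))/\Delta$ differs from $b/2$ by less than $(b-2c)/4$. Since $\varepsilon/\Delta\to c$, every $i\in I_\varepsilon(x)$ has $t_i(x)\in(0,b)$. Therefore $g_i(x)^Td<0$ for all these $i$, and a small multiple of $d$ is feasible.

(b) By compactness it suffices to work near one point $\bar x\in K$. For a unit vector $d'$ let

$$\mathcal C(d')=\{g\mid g^Td'\ge2\eta,\ \|g\|\le1/\eta\}.$$

By A1 there are $\eta>0$ and $D'$ such that $2c(1-\eta)D'>n$ and $\int_{\mathcal C(d')}h(x,t,g)\,dg\ge D'$ for all $d'$ and all $(x,t)$ near $(\bar x,q(\bar x))$. Fix a finite $\eta^2$-net of the unit sphere and a $1/m$-grid near $\bar x$.

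Suppose that $y$ is not $\varepsilon$-stationary. Then some unit vector $d$ satisfies $g_i(y)^Td<0$ for all $i\in I_\varepsilon(y)$. Let $x$ be the grid point nearest to $y$, and $d'$ the point of the net nearest to $d$. By (2), all losses change by $o(\varepsilon)$ from $x$ to $y$, so $I_{(1-\eta)\varepsilon}(x)\subset I_\varepsilon(y)$. If $g_i(x)\in\mathcal C(d')$, then $g_i(y)^Td\ge\eta-L/m>0$. Hence no $i\in I_{(1-\eta)\varepsilon}(x)$ has $g_i(x)\in\mathcal C(d')$.

Fix $x$ and $d'$, and condition on $F_p(x)=\tau$ with $|\tau-q(x)|\le e(p)$. The last event has probability at most

$$\exp\Big(-(1-\eta)\varepsilon D'\Big[\frac{p-1}{P(f(x,\xi)<\tau)}+\frac{m-p}{P(f(x,\xi)>\tau)}\Big]\Big)=m^{-2c(1-\eta)D'+o(1)}.$$

There are $O(m^n)$ pairs $(x,d')$, so the claim follows from (1) and a union bound. $\square$

**Remark.** Suppose that $D>0$ on $\Omega$ and $\varepsilon>0$ is fixed. By (b) and [2, Theorem 3.1], w.h.p. Algorithm 2.1 of [2] stops at its initial point. This holds even if that point is chosen after looking at the sample.

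## 5 Logarithmic windows

We first produce local minimizers for all window functions at once.

**Definition.** A closed ball with center $x$ is a *trap* if $F_j(y)>F_j(x)$ for all $y$ on its boundary and all $j=p,\dots,p+w-1$.

On the boundary of a trap, a window function is at least as large as at the center. So every window function has a local minimizer in the interior of every trap.

**Lemma 5.1.** *In either regime, suppose that $0<s_0<s_1<b$, $0<r\le1$, and that $x\in\mathcal G$ satisfies*

$$R_x(0,s_0)+\eta<\frac{p-k}{W},\qquad \frac{p+w-k}{W}<R_x(0,s_1)-\eta,\tag{12}$$

$$R_x(z,s)-R_x(0,s)<-2\eta\lambda\qquad\text{for }\|z\|=r,\ s\in[s_0,s_1].\tag{13}$$

*Then, for large $m$ and almost surely, if $x$ $\eta$-matches the profile it is the center of a trap of radius $r\Delta$.*

*Proof.* Let $p\le j<p+w$ and $s=(F_j(x)-F_k(x))/\Delta$. By (12), $s\in[s_0,s_1]$. Since there are no ties at $x$, (13) gives

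$$N_x(z,s)<N_x(0,s)=(j-k)/W\qquad\text{for }\|z\|=r.$$

So fewer than $j$ losses at $x+\Delta z$ are at most $F_j(x)$. That is, $F_j(x+\Delta z)>F_j(x)$. $\square$

In the next proof the gradients are tilted to have mean zero, and the density of the losses is made slightly decreasing. Then, in every direction, more scenarios cross a level upwards than downwards.

**Theorem 5.1.** *Assume that A0–A2 hold and $w/\log m\to c\in[0,\infty)$. Suppose that $J(\bar x)<\infty$ and $0<\gamma<n-cJ(\bar x)$. Then each neighborhood of $\bar x$ contains, w.h.p., at least $m^\gamma$ disjoint traps.*

*Proof.* Write $\mu=\mu_{\bar x}$ and $\bar\varphi=\varphi(\bar x)$, and let

$$\Lambda^M(\theta)=\log\int_{\|g\|\le M}e^{\theta^Tg}\,d\mu.$$

Since $D(\bar x)>0$, this function is coercive for $M\ge M_0$, say. Let $\theta_M$ be its minimizer. The probability $\nu$ defined by

$$\frac{d\nu}{d\mu}(g)=e^{\theta_M^Tg-\Lambda^M(\theta_M)}\,\mathbf 1\{\|g\|\le M\}$$

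has mean zero and positive definite covariance. Its relative entropy with respect to $\mu$ is $J_M=-\Lambda^M(\theta_M)$. The points $\theta_M$ lie in the compact set $\{\Lambda^{M_0}\le0\}$, on which $\Lambda^M\to\Lambda_{\bar x}$ uniformly. Hence $J_M\to J(\bar x)$. Fix $M$ and $a>0$ such that $(c+3a)J_M<n-\gamma$.

In Regime I take $x_m=\bar x$, $k=p-\lceil a\log m\rceil$, $b=(c+3a)/\bar\varphi$ and

$$\ell(t,g)=(1-\omega t)\,\frac{d\nu}{d\mu}(g),\qquad t\in(0,b].$$

As $\omega\downarrow0$, the cost tends to $(c+3a)J_M$ and $R_{\bar x}(0,b)$ tends to $c+3a$. Fix $\omega\in(0,1/b)$ such that $\kappa<n-\gamma$ and $R_{\bar x}(0,b)>c+2a$. Then choose $0<s_0<s_1<b$ with $R_{\bar x}(0,s_0)<a$ and $R_{\bar x}(0,s_1)>c+a$.

Let $s\in[s_0,s_1]$ and $\|z\|=r$. The segment from $s$ to $s-g^Tz$ lies in $(0,b]$ unless $\|g\|\ge\min\{s_0,b-s_1\}/r$. By A1, such $g$ contribute $o(r^2)$ as $r\to0$. Moreover,

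$$\int_s^{s-g^Tz}(1-\omega t)\,dt=-(1-\omega s)\,g^Tz-\frac\omega2(g^Tz)^2.$$

Since $\nu$ has mean zero, we obtain, uniformly in $s$ and $z$,

$$R_{\bar x}(z,s)-R_{\bar x}(0,s)=-\frac{\omega\bar\varphi}2\int(g^Tz)^2\,d\nu+o(r^2).$$

Fix $r$ so small that the right-hand side is bounded above by a negative constant.

Now $R_x\to R_{\bar x}$ uniformly for $x\in\mathcal G$, while $(p-k)/W\to a$ and $(p+w-k)/W\to c+a$. So (12) and (13) hold on $\mathcal G$ for small $\eta$ and large $m$. Theorem 3.1 and Lemma 5.1 give $m^\gamma$ traps. They are disjoint because their centers are at least $m^\delta\Delta$ apart. $\square$

**Remark.** The case $w=1$ shows that local minimizers of $F_p$ accumulate at every point where $D>0$. Those in $\Omega$ are $\varepsilon$-stationary for all $\varepsilon\ge0$ [1]. So no choice of $\varepsilon$ eliminates them.

We now show that the average has no stationary points where $cJ>n$. Let $\bar g(x)$ be the mean of the gradients of the scenarios of ranks $p,\dots,p+w-1$ at $x$. At a point $y$ with ties there is one such mean for each admissible ordering.

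The Clarke subdifferential of a continuous selection of $C^1$ functions lies in the convex hull of the gradients of the active functions [15, Proposition 4.3.1]. Thus $\partial\bar F(y)$ lies in the convex hull of these means. The next lemma reduces their study to a grid.

**Lemma 5.2.** *Assume that A0–A2 hold, $w\to\infty$ and $w=o(m)$. Let $\delta>0$ and $\rho=m^{-1-\delta}$, and consider a $\rho$-grid in a compact subset of $O$. Then, w.h.p.,*

$$\|v-\bar g(x)\|=o\big(\sqrt{\log m/w}\big)\tag{14}$$

*uniformly over grid points $x$, points $y$ with $\|y-x\|\le\rho$, and $v\in\partial\bar F(y)$.*

*Proof.* By (2), all losses, and hence all order values, change by at most $a=C\rho\sqrt{\log m}$ from $x$ to $y$. So a scenario that belongs to only one of the two windows has $f_i(x)$ within $2a$ of $F_p(x)$ or of $F_{p+w-1}(x)$.

The probability that some $M$ losses at $x$ lie in a common interval of length $4a$ is at most $m^M(Ca)^{M-1}$. For a large constant $M$, w.h.p. this happens at no grid point. The windows then differ in at most $2M$ scenarios. Therefore $\|v-\bar g(x)\|\le L\rho+C\sqrt{\log m}/w$. $\square$

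Given all the losses at $x$, the gradients are independent. Let $\Lambda_{x,t}$ be the logarithmic moment generating function of $\nabla f(x,\xi)$ given $f(x,\xi)=t$. By A1 and A2, it is continuous in $(x,t,\theta)$ for $t$ near $q(x)$, and so are its derivatives in $\theta$. Put $\bar e=\max\{e(p),e(p+w-1)\}$. By (1) and Chernoff's bound, up to a negligible term,

$$P\big(\theta^T\bar g(x)\ge a\big)\le\exp\Big(-w\Big[a-\sup_{|t-q(x)|\le\bar e}\Lambda_{x,t}(\theta)\Big]\Big).\tag{15}$$

**Theorem 5.2.** *Assume that A0–A2 hold and $w/\log m\to c\in(0,\infty)$. Let $K\subset O$ be compact and $\gamma>n-c\min_KJ$. Then, w.h.p., the stationary points of $\bar F$ in $K$ can be covered by at most $m^\gamma$ balls of radius $1/m$. In particular, if $cJ>n$ on $K$, w.h.p. there are none.*

*Proof.* Given $\bar x\in K$, choose $\theta$ and $\delta>0$ such that

$$n(1+\delta)+c\,(\Lambda_{\bar x}(\theta)+2\delta)<\gamma.$$

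On a small ball around $\bar x$, the supremum in (15) is at most $\Lambda_{\bar x}(\theta)+\delta$ for large $m$. By Lemma 5.2, each stationary point in the ball is within $\rho$ of a grid point $x$ with $\theta^T\bar g(x)\ge-\delta$.

There are $O(m^{n(1+\delta)})$ grid points. By (15), the expected number with this property is $o(m^\gamma)$. Markov's inequality and a finite cover of $K$ give the first claim. For the second, take $\gamma<0$. $\square$

It follows that $w/\log m\to\infty$ is the exact condition for stationary points to be reliable.

**Corollary 5.1.** *Assume that A0–A2 hold and $w=o(m)$.*

*(a) If $w/\log m\to\infty$, then $\sup\{\|v-\nabla q(x)\|\mid x\in\Omega,\ v\in\partial\bar F(x)\}\to0$ in probability.*

*(b) Suppose that $\liminf w/\log m<\infty$ and that $q$ has an isolated stationary point. Then there are a subsequence and a point $\bar x$ with $\nabla q(\bar x)\ne0$ such that, along the subsequence, each neighborhood of $\bar x$ w.h.p. contains a local minimizer of every window function.*

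*Proof.* (a) Fix $\bar x\in\Omega$, $\eta>0$ and a signed coordinate vector $d$. Take $\theta=sd$ and $a=s(d^T\nabla q(\bar x)+\eta)$. For small $s>0$ we have $a>\Lambda_{\bar x}(\theta)$, so the bound (15) is negligible near $\bar x$. Lemma 5.2 and compactness give the claim.

(b) Along a subsequence, $w/\log m\to c<\infty$. By Lemma 2.1, a point $\bar x$ close to the stationary point, and different from it, satisfies $\nabla q(\bar x)\neq0$, $J(\bar x)<\infty$ and $cJ(\bar x)<n$. Apply Theorem 5.1. $\square$

## 6 Larger windows

When $w/\log m\to\infty$, the local minimizers of $\bar F$ gather around the stationary points of $q$. In this section we find the shape of the resulting cluster. For windows of polynomial size we need a coarser grid than that of Lemma 5.2. Many scenarios then enter and leave the window inside one cell, but the effects at its two ends cancel.

**Lemma 6.1.** *Assume that A0–A3 hold and $\log w/\log m\to\beta\in(0,2/3)$. Then the conclusion of Lemma 5.2 holds with $\rho=wm^{-1-\delta}$, for every $\delta\in(0,\beta)$.*

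*Proof.* Let $j\in\{p-1,p+w-1\}$. Let $S_j(y)$ consist of the first $j$ scenarios in an admissible ordering at $y$. Round the coordinates of $y-x$, and the numbers $F_j(x)$ and $F_j(y)-F_j(x)$, to multiples of $m^{-2}$. Call the results $d$, $\tau$ and $\sigma$. By (1) and (2), w.h.p.,

$$\|d\|+|\sigma|\le\rho\log m,\qquad|\tau-q(x)|\le Cm^{-1/3}.$$

Only polynomially many values of $(x,d,\tau,\sigma)$ satisfy these bounds. So estimates that fail with negligible probability for each value hold w.h.p. for all of them. Put

$$Y_i=\mathbf 1\{f_i(x)+g_i(x)^Td\le\tau+\sigma\}-\mathbf 1\{f_i(x)\le\tau\}.$$

We have $Y_i=\mathbf 1\{i\in S_j(y)\}-\mathbf 1\{i\in S_j(x)\}$, unless the two sides of one of these inequalities differ by at most $L\rho^2+1/m$. By A1 and Bernstein's inequality, there are $O(m\rho^2+\log^2m)$ exceptional scenarios.

Write $\hat g=(1,g)$. We have $E|Y_i|\le C\rho\log m$ and, by A3,

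$$E[\hat g_i(x)Y_i]=\int\hat g\,(\sigma-g^Td)\,h_x(g)\,dg+O(m^{-1/3}\rho\log m).$$

Apply Bernstein's inequality to $\sum_i\hat g_i(x)Y_i\mathbf 1\{\|g_i(x)\|\le\log m\}$. The truncation changes the mean negligibly, and has no effect under (2). We get

$$\sum_{i\in S_j(y)}\hat g_i(x)-\sum_{i\in S_j(x)}\hat g_i(x)=m\int\hat g\,(\sigma-g^Td)\,h_x(g)\,dg+o(\sqrt w).\tag{16}$$

Indeed, up to a power of $\log m$, the error is at most $m\rho^2+\sqrt{m\rho}+m^{2/3}\rho\le3m^{-\delta/2}\sqrt w$.

The first coordinate on the left of (16) is zero. Hence $m\sigma=m\nabla q(x)^Td+o(\sqrt w)$, and the remaining coordinates are equal to

$$-m\varphi(x)\Sigma_xd+o(\sqrt w).$$

The main term does not depend on $j$. Subtracting the equations for the two values of $j$, we see that the sums of $g_i(x)$ over the windows at $y$ and at $x$ differ by $o(\sqrt w)$. Finally, $\|g_i(y)-g_i(x)\|\le L\rho=o(w^{-1/2})$. This proves (14). $\square$

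**Theorem 6.1.** *Assume that A0–A3 hold, $w/\log m\to\infty$ and $\log w/\log m\to\beta\in[0,2/3)$. Suppose that $\nabla q(x_*)=0$ and that $\nabla q$ is differentiable at $x_*$, with nonsingular Jacobian $H$. Put $\Sigma=\Sigma_{x_*}$, $\lambda=\sqrt{\log m/w}$ and*

$$\mathcal Z=\{\zeta\in\mathbb R^n\mid (H\zeta)^T\Sigma^{-1}H\zeta\le n(2-3\beta)\}.$$

*(a) For all $\zeta\in\mathcal Z$ and $a_0>0$, w.h.p. the ball of center $x_*+\lambda\zeta$ and radius $a_0\lambda$ contains a trap.*

*(b) Let $U$ be a sufficiently small fixed ball around $x_*$. Let $S_m$ be the set of local minimizers, or the set of stationary points, of $\bar F$ in $U$. Then $(S_m-x_*)/\lambda$ converges to $\mathcal Z$ in Hausdorff distance, in probability.*

*Proof.* (a) We may assume that $\zeta$ is interior to $\mathcal Z$. Write $\bar\varphi=\varphi(x_*)$ and $\mu=\mu_{x_*}$, which has mean zero. Define

$$\Sigma^M=\int_{\|g\|\le M}gg^T\,d\mu,\qquad\chi(g)=-(H\zeta)^T(\Sigma^M)^{-1}g\;\mathbf 1\{\|g\|\le M\}.$$

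Then $\int g\chi\,d\mu=-H\zeta$, and $\int\chi^2d\mu\to(H\zeta)^T\Sigma^{-1}H\zeta$ as $M\to\infty$. Fix $M$ and $a>0$ with $(1+3a)\int\chi^2d\mu<n(2-3\beta)$.

In Regime II take $W=w$, $x_m=x_*+\lambda\zeta$, $k=p-\lceil aw\rceil$, $b=(1+3a)/\bar\varphi$ and

$$\psi(t,g)=\chi(g)-\omega t,\qquad t\in(0,b].$$

Fix $\omega>0$ so small that $\kappa<n(1-3\beta/2)$. Since $R_x(0,s)\to\bar\varphi s$, condition (12) holds with $s_0=a/(2\bar\varphi)$, $s_1=(1+2a)/\bar\varphi$ and small $\eta$.

By Lemma 2.1,

$$\frac{R_x(z,s)-R_x(0,s)}\lambda=-\frac{\varphi(x)\nabla q(x)^Tz}\lambda+\int\int_s^{s-g^Tz}\psi(t,g)\,h_x(g)\,dt\,dg.$$

On $\mathcal G$ we have $\nabla q(x)/\lambda\to H\zeta$. So the right-hand side converges, uniformly for $x\in\mathcal G$, $s\in[s_0,s_1]$ and $\|z\|=r$. As in the proof of Theorem 5.1, its limit is

$$-\bar\varphi(H\zeta)^Tz+\bar\varphi\int\Big[-\chi(g)\,g^Tz+\omega s\,g^Tz-\frac\omega2(g^Tz)^2\Big]d\mu+o(r^2)=-\frac{\omega\bar\varphi}2z^T\Sigma z+o(r^2).$$

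Thus (13) holds if first $r$ and then $\eta$ are chosen small. Theorem 3.1 and Lemma 5.1 give a trap within distance $o(\lambda)$ of $x_m$.

(b) Local minimizers are stationary. By (a), applied to a finite net of $\mathcal Z$, every point of $\mathcal Z$ is w.h.p. close to $(S_m-x_*)/\lambda$. It remains to show that all rescaled stationary points are close to $\mathcal Z$.

Choose $U$ so that $\|\nabla q(x)\|\ge\|x-x_*\|/C$ on a slightly larger ball. Use the grid of Lemma 5.2 if $\beta=0$, and that of Lemma 6.1 if $\beta>0$. Each stationary point is within $\rho=o(\lambda)$ of a grid point $x$ with $\bar g(x)=o(\lambda)$.

By A3, $\nabla\Lambda_{x,t}(0)=\nabla q(x)+o(\lambda)$ for $|t-q(x)|\le\bar e$. Expand $\Lambda_{x,t}(\lambda\theta)$ to second order in (15). For fixed $\theta$ and $a$ this gives

$$P\Big(\theta^T\,\frac{\bar g(x)-\nabla q(x)}\lambda\ge a\Big)\le m^{-a+\theta^T\Sigma_x\theta/2+o(1)}.\tag{17}$$

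First take signed coordinate vectors $\theta$ and a large $a$. Then, w.h.p., $\|\bar g(x)-\nabla q(x)\|\le C\lambda$ at all grid points. So the grid points with $\bar g(x)=o(\lambda)$ lie within $C\lambda$ of $x_*$.

That ball contains $m^{n(1-3\beta/2+\delta)+o(1)}$ grid points, and $\Sigma_x\to\Sigma$ on it. Now take any $a>n(2-3\beta+2\delta)$, and let $\theta$ run over a fine finite net of $\{\theta\mid\theta^T\Sigma\theta=a\}$. The bound (17) becomes $m^{-a/2+o(1)}$. So, w.h.p., the event in (17) occurs for none of these $x$ and $\theta$.

For a grid point $x=x_*+\lambda\zeta$ with $\bar g(x)=o(\lambda)$, this means that $-\theta^TH\zeta\le a+o(1)$ for all $\theta$ in the net. Hence $(H\zeta)^T\Sigma^{-1}H\zeta$ exceeds $a$ by an arbitrarily small amount, if at all. Since $\delta$ can be arbitrarily small and $a$ arbitrarily close to $n(2-3\beta)$, the proof is complete. $\square$

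## 7 Application

Consider $n+1$ assets whose losses $\xi=(\xi^0,\dots,\xi^n)$ form a nondegenerate Gaussian vector. After eliminating the budget constraint, the loss of a portfolio is

$$f(x,\xi)=\xi^0+\sum_{j=1}^nx_j(\xi^j-\xi^0).$$

Let $\alpha>1/2$ and $p=\lceil\alpha m\rceil$. The pair $(f,\nabla f)$ is an invertible linear image of $\xi$, so A0–A3 hold on any bounded $O$. The function $q$ has a positive definite Hessian, and $\mu_x$ is Gaussian with mean $\nabla q(x)$. Writing $\varrho(x)^2=\nabla q(x)^T\Sigma_x^{-1}\nabla q(x)$, we find

$$J(x)=\frac{\varrho(x)^2}2,\qquad D(x)=\varphi(x)\int_{\varrho(x)}^\infty\frac{e^{-t^2/2}}{\sqrt{2\pi}}\,dt.$$

The theorems have the following consequences.

- Although the true problem is convex, local minimizers of the discrete VaR accumulate at every portfolio.
- Averaging $c\log m$ order values removes them where $\varrho(x)^2>2n/c$. No window function of that length removes them where $\varrho(x)^2<2n/c$.
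- For $\varepsilon=c\log m/m$ with $c>n/(2\min_\Omega D)$, w.h.p. every feasible portfolio is $\varepsilon$-stationary.

The banking model of [2] has a single random factor, and its losses increase with that factor. Its scenarios never change order, and A1 fails. This agrees with the observation in [2] that the band always contained one and the same scenario.

## 8 Conclusions

For independent scenarios satisfying A0–A2 in fixed dimension, $\log m$ is the critical number of scenarios around the $p$-th. If descent is required for each of them, as in the definition of $\varepsilon$-stationarity, every point eventually passes the test wherever $D>0$. If they are averaged, the spurious stationary points disappear wherever $J>0$. We determined the constants in both thresholds, and showed that no monotone function of consecutive order values has a better threshold than the average.

The equality cases $cJ=n$ and $2cD=n$ remain open. We have not treated windows of size $m^{2/3+o(1)}$ or larger. At that exponent the rescaled ellipsoid of Theorem 6.1 collapses, and the length scale is the familiar cube-root scale of [10]. It would also be useful to let $n$ grow with $m$, and to handle models with several random factors but too few for A1 to hold.
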